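\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\com}{\Pi_{\mathrm{com}}}
\newcommand{\priv}{\Pi_{\mathrm{priv}}}
\newcommand{\vbar}{\overline{v}}
\newcommand{\eps}{\varepsilon}

\title{Privacy Can Replace Commitment in Price Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller whose buyers can falsify their data would like to commit to how
that data will affect prices. We ask what she can achieve if she commits
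only to \emph{privacy}: the data passes through a noisy channel, and she
exploits the output as she pleases. For every bounded distribution of
valuations and every concave evasion cost $C$, we show that privacy recovers
at least half of the gain over uniform pricing that full commitment would
bring. In finite markets, it reproduces the optimal commitment outcome once
evasion costs are multiplied by $\kappa=\sup_s 2C(s)/C(2s)\le 2$, and this
multiplier is sharp. We then determine what differential privacy costs the
seller. In every smooth market, as a fixed evasion cost tends to zero, the
best $\eps$-differentially private channel recovers exactly the fraction
$(1-e^{-\eps})^{2/3}$ of the commitment gain. Erasure, Laplace noise and
Gaussian noise, when strong enough to deter evasion, recover a vanishing
fraction. Finally, in finite markets, a suitable data broker brings every
no-regret seller arbitrarily close to the optimal revenue under privacy,
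and no buyer ever evades.
\end{abstract}

\section{Introduction}

People can be protected from exploitation of their data in two ways. A firm
can restrict how it \emph{uses} the data, or it can restrict what it
\emph{sees}. Use is arguably what people care about \citep{LN23}, but a
promise about use must be enforced against a firm that gains from breaking
it. Privacy technology restricts what is seen. It needs no enforcement once
the noise has been added, but it gives no control over what the firm does
with the remaining information.

\citet{ADWKJ24} showed that a profit-maximizing seller may want such a
restriction. Their buyers have one of two valuations and can pay to
misrepresent it. Their seller does best by ignoring the data with just enough
probability to stop this evasion. They consider one mechanism, erasure, and
ask how such endogenous privacy relates to differential privacy and to the
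problem of interpreting $\eps$.

With more than two valuations, erasure is no longer the right mechanism, and
restricting what is seen becomes strictly weaker than restricting use. We
show that it is never much weaker. We also find the exact economic meaning of
$\eps$ in this game when evasion is cheap.

\subparagraph{Motivating example.}
Valuations are uniform on $\{1,2,3\}$ and any misrepresentation costs $1/4$.
The best uniform price earns $4/3$. Erasure deters evasion only if it reveals
the signal with probability at most $1/8$, which earns $17/12$. A seller who
could commit to an arbitrary random pricing rule would earn $3/2$. Now
consider the following channel.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & output 1 & output 2 & output 3\\
\midrule
signal 1 & $1/4$ & $1/2$ & $1/4$\\
signal 2 & $0$ & $1$ & $0$\\
signal 3 & $0$ & $3/4$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
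After output $p$ the seller's best price is $p$. No buyer gains from evading,
and revenue is $3/2$. The channel sometimes labels the lowest type as the
highest. This makes the lowest signal unattractive to the highest type, and
it happens rarely enough that the seller still trusts the label. In general
markets these two requirements conflict, and our first theorem bounds the
damage.

\subsection{Preview of contributions}

We measure the value of data by the revenue gained over uniform pricing. The
benchmark is a seller who can commit to any random pricing rule.

\begin{enumerate}
\item For every bounded market and every concave evasion cost, privacy alone
recovers at least half of the benchmark value. We find the exact factor by
which evasion costs must grow for privacy to reproduce the benchmark outcome.
Privacy is always a perfect substitute if and only if the cost is linear
(Theorem~\ref{thm:main}).
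\item In smooth markets with a small fixed evasion cost, privacy
asymptotically recovers the whole value. An $\eps$-differentially private
channel recovers the fraction $(1-e^{-\eps})^{2/3}$ and no more, whatever the
demand curve (Theorem~\ref{thm:dp}). Standard mechanisms that deter evasion
recover a vanishing fraction (Proposition~\ref{prop:monotone}).
\item When the noise is added before the data reaches the seller, ordinary
regret minimization approaches the optimal revenue under privacy
(Proposition~\ref{prop:learning}).
\end{enumerate}

\subsection{Related work}

Our benchmark is a problem of \emph{screening with costly misreports}. For a
fixed cost it is the program that \citet{BBC24} study as approximate
incentive compatibility; see also \citet{ST19}. The exponent $2/3$ is due to
\citet{BBC24}, who determine the order of the commitment gain up to
logarithms. Our upper bound in Theorem~\ref{thm:dp} uses their idea of
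keeping one nonlocal constraint for each type. These papers assume full
commitment and have no privacy constraint. The contributions of
Theorem~\ref{thm:dp} are the exact dependence on $\eps$ and attainment by a
seller who is free to reprice.

That \emph{noise can stand in for commitment} is an established idea
\citep{BS07,DS22}. For manipulable data, \citet{FK22} show that a committed
decision maker should underuse the data, while \citet{Ball25} and
\citet{BC20} study linear scores that limit what an uncommitted receiver
learns. \citet{PS24} find that, in several settings with binary decisions,
the optimal mechanism needs no commitment to the decision. Closest to
Theorem~\ref{thm:main}, \citet{SV15} study pricing with hard evidence, where
each misrepresentation is either free or impossible. They use the dual of the
seller's program to implement the optimum through a bargaining protocol. We
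also read the dual as a flow. We split that flow into the extremal markets of
\citet{BBM15}, and obtain a single noisy message followed by a single price.
We know of no earlier distribution-free comparison of privacy and commitment
under costly evasion. Segmentations that arise from the buyers' own choices
are studied by \citet{HV21} and \citet{KLLY26}.

Work on the \emph{economics of differential privacy} includes a method for
choosing $\eps$ \citep{Hsu14}, equilibrium effects of randomized response
\citep{CLPR16}, the surplus region under a masking mechanism \citep{FJMM24},
and mutually beneficial garbling of an evaluation metric \citep{WJLM24}. We
optimize over all private channels, subject to the incentives of both sides.

\section{A Price-Discrimination Game}\label{sec:game}

A \emph{market} is a distribution $F$ of valuations with compact support
$\Theta\subset[0,\infty)$ and no atom at $0$. Write
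\[
\vbar=\max\Theta,\qquad R(p)=p\,\PP(v\ge p),\qquad \Pi_0=\max_p R(p)=R(p^*).
\]
An \emph{evasion cost} is a nondecreasing concave function $C$ on
$[0,\infty)$ with $C(0)=0$ and $C(s)>0$ for $s>0$. It may jump at $0$. Such a
function is subadditive and satisfies $C(\theta s)\ge\theta C(s)$ for
$\theta\in[0,1]$. The \emph{fixed cost} $C(s)=c\,\ind{s>0}$ is the one used
by \citet{ADWKJ24}.

\begin{definition}[Game with parameters $F,C,c_S$]\leavevmode
\begin{enumerate}
\item \textbf{Announcement.} Under \emph{commitment}, the seller announces a
price distribution $G_s$ for each signal $s\in\Theta$. Under \emph{privacy},
she announces only a channel, which maps each signal to a random output.
\item \textbf{Nature's move.} The buyer learns his valuation $v\sim F$.
\item \textbf{Signaling stage.} The buyer sends $s\in\Theta$ at cost
$C(|v-s|)$. If $s\ne v$, the seller bears a cost $c_S\ge0$.
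\item \textbf{Pricing decision.} Under commitment, the price $p$ is drawn
from $G_s$. Under privacy, the seller sees only the channel's output and
then chooses any price $p$.
\item \textbf{Purchase and utilities.} The buyer purchases if $p\le v$.
Before evasion costs, he receives $(v-p)^+$ and the seller receives
$r(v,p)=p\,\ind{p\le v}$.
\end{enumerate}
\end{definition}

For a measure $G$ on prices, write $G(t)=G([0,t])$. The buyer's expected
surplus is
\[
W(v,G)=\int (v-p)^+\,dG(p)=\int_0^v G(t)\,dt .
\]
An \emph{outcome} $(x,u)$ lists each type's purchase probability $x(v)$ and
expected net utility $u(v)$. All strategies are measurable.

\subparagraph{Solution concept.}
Let $\com(F,C)$ be the supremum of the seller's expected utility under
commitment, over all announcements and all best responses of the buyer.
These may involve evasion.

Under privacy we require a perfect Bayesian equilibrium in which nobody
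evades. Replacing each output by the price that it induces, we may take the
channel to be a family $(G_s)_{s\in\Theta}$ of distributions on $\Theta$. It
must satisfy two conditions.
\begin{itemize}
\item It is \emph{$C$-truthful}: $W(v,G_w)-W(v,G_v)\le C(|v-w|)$ for all
$v,w\in\Theta$.
\item It is \emph{obedient}: if $v\sim F$ and $P\sim G_v$, then almost surely
$P$ maximizes $q\mapsto q\,\PP(v\ge q\mid P)$.
\end{itemize}
Let $\priv(F,C)$ be the supremum of $\E\,r(v,P)$ over such channels. Both
conditions are preserved by mixing channels, and $\Pi_0\le\priv\le\com$.

The comparison between the two regimes is governed by
\[
\kappa=\kappa(C)=\sup_{s>0}\frac{2C(s)}{C(2s)}\in[1,2].
\]
For $C(s)=c\,s^{\gamma}$ with $0<\gamma\le1$ we have $\kappa=2^{1-\gamma}$,
and for a fixed cost $\kappa=2$. Concavity gives
\begin{equation}\label{eq:kappa}
C(s)+C(t)\le 2C\!\left(\tfrac{s+t}{2}\right)\le\kappa\,C(s+t).
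\end{equation}

\begin{theorem}[Privacy replaces commitment]\label{thm:main}
Let $C$ be an evasion cost.
\begin{enumerate}[(a)]
\item In every finite market, every optimal commitment outcome under $C$ is
the outcome of an obedient, $\kappa C$-truthful channel.
\item In every market, $\priv(F,\kappa C)\ge\com(F,C)$, and
\[
\priv(F,C)-\Pi_0\;\ge\;\frac{\com(F,C)-\Pi_0}{\kappa}
\;\ge\;\frac{\com(F,C)-\Pi_0}{2}.
\]
\item The multiplier in (a) is sharp. If $1\le\kappa'<\kappa$, there are a
scale $\tau>0$ and a three-type market whose optimal commitment outcome under
$\tau C$ is unique and is not the outcome of any obedient,
$\kappa'\tau C$-truthful channel. Moreover,
$\priv(F,\tau C)=\com(F,\tau C)$ for all $F$ and $\tau>0$ if and only if $C$
is linear.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Duality splits the market into submarkets in which every price in the support
earns the same revenue and the constraints between adjacent types bind. We
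build a channel within each submarket, moving up through its types. Each type
inherits the acceptable offers of the type below, loses the least attractive
of them, and gains an offer at his own valuation. Buyers who should not trade
are hidden among the highest prices offered to the top type. The
equal-revenue property then gives obedience. An evader gains at most two
evasion costs, over disjoint intervals, and \eqref{eq:kappa} applies. The
full proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Seller-induced privacy]
The guarantee concerns the gain over uniform pricing. It therefore remains
informative when evasion is cheap and $\com$ is close to $\Pi_0$. It requires
no regularity of $F$ and does not depend on the number or range of
valuations.
\end{remark}

\subsection{Price discrimination with differential privacy}

For $\eps\in(0,\infty)$, a family $(G_s)$ is \emph{$\eps$-differentially
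private} if $G_s(E)\le e^{\eps}G_{s'}(E)$ for all signals $s,s'$ and events
$E$ \citep{DR14}. Prices computed from the output of any $\eps$-locally
private channel have this property. Let $\priv^\eps$ and $\com^\eps$ be the
two values under this extra constraint. The case $\eps=\infty$ means no
constraint.

\begin{assumption}[Smooth market, fixed cost]\label{as:smooth}
The evasion cost is a fixed cost $c$. The market has a bounded density $f$,
and $R$ has a unique maximizer $p^*$. The density is continuously
differentiable near $p^*$, and $R''(p^*)=-2B<0$. We write
$A=p^*f(p^*)=\PP(v\ge p^*)>0$.
\end{assumption}

\begin{theorem}[The price of $\eps$]\label{thm:dp}
Under Assumption~\ref{as:smooth}, fix $\eps\in(0,\infty]$. As $c\to0$, both
$\priv^\eps-\Pi_0$ and $\com^\eps-\Pi_0$ equal
\[
(3+o(1))\left(\frac{\pi A^2}{4\sqrt B}\,(1-e^{-\eps})\,c\right)^{2/3}.
\]
In particular,
\[
\lim_{c\to0}\frac{\priv^\eps-\Pi_0}{\com-\Pi_0}=(1-e^{-\eps})^{2/3}.
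\]
\end{theorem}

\begin{proof}[Proof sketch]
The channel starts from a random price that does not depend on the signal.
Its law is a tapered Student distribution with three degrees of freedom,
centered at $p^*$ and of width about $c^{1/3}$. The channel then moves a
little probability from prices just above the signal to prices just below it.
This creates sales. It also puts a kink in the posterior revenue curve at the
output, so the seller wants to charge that price.

For the converse, the price distributions of a private rule share a common
component of mass at least $e^{-\eps}$. The remaining component is at most
$e^\eps-1$ times the common one, so the common component must itself be
spread out. Each of these two facts costs a factor $(1-e^{-\eps})^{1/3}$. The
full proof is in Appendix~\ref{app:dp}.
\end{proof}

\begin{remark}[Interpreting $\eps$]
To leading order, imposing $\eps$-differential privacy has the same effect on
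revenue as multiplying the evasion cost by $1-e^{-\eps}$. The share of the
value of data that the seller keeps is the same in all smooth markets:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\eps$ & $0.1$ & $0.5$ & $1$ & $2$ & $3$\\
\midrule
limiting share & $21\%$ & $54\%$ & $74\%$ & $91\%$ & $97\%$\\
\bottomrule
\end{tabular}
\end{center}
When evasion is cheap enough, profit alone will not lead the seller to meet
a given finite $\eps$. A mandate of $\eps=2$, however, costs her less than a
tenth of the value of her data.
\end{remark}

The familiar mechanisms do not reach the order $c^{2/3}$.

\begin{proposition}[Monotone pricing gains little]\label{prop:monotone}
Under Assumption~\ref{as:smooth}, let $(G_s)$ be truthful, and suppose that
higher signals face stochastically higher prices. Then revenue is at most
$\Pi_0+c\,\sup_v vf(v)$.
\end{proposition}

\begin{proof}
Let $G^-$ and $G^+$ be the distribution functions of the price at the lowest
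and highest signals, so $G^+\le G_v\le G^-$. Truthfulness of type $\vbar$
gives $\int_0^{\vbar}(G^--G^+)\le c$. Type $v$ pays
\[
vG_v(v)-W(v,G_v)\le \big[vG^+(v)-W(v,G^+)\big]+v\,\big(G^-(v)-G^+(v)\big).
\]
Integrate against $f$. The bracket contributes $\int R\,dG^+\le\Pi_0$.
\end{proof}

This covers erasure. It also covers additive Laplace or Gaussian noise when
the seller charges the lowest optimal price. For such noise the posterior
increases with the output in the likelihood-ratio order, so that price is
nondecreasing in the output.

\section{Repeated Interactions}\label{sec:repeated}

\citet[Proposition~3]{ADWKJ24} find that a no-regret seller with access to
raw signals falls short of the commitment value. An obedient channel asks the
seller only to best respond, which is what regret minimization does. The
remaining difficulty is that her early mistakes could provoke evasion and
corrupt the data from which she learns.

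\subsection{Setup}
The market is finite. A data broker knows $F$ and $C$, and the seller knows
only $\Theta$. In round $t$ the broker announces a channel with outputs in
$\Theta\cup\{\bot\}$. A new buyer with an independent valuation $v_t\sim F$
sends a signal. The seller sees the output $y_t$, charges $p_t\in\Theta$, and
observes whether there is a sale. The broker publishes $(y_t,p_t)$.

\subsection{Model of the buyers}
Each buyer believes that the price after output $y$ is drawn from the
empirical distribution of past prices after $y$. If $y$ has not yet occurred,
he uses a fixed public default. He best responds to this belief and to the
announced channel.

\subsection{Model of the seller}
The seller is \emph{no-regret} if, almost surely, every map $\chi$ from
outputs to $\Theta$ satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T
\big[r(v_t,\chi(y_t))-r(v_t,p_t)\big]\le0 .
\]
Running a Hannan-consistent bandit algorithm for each output suffices
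\citep{ACFS02}.

\begin{proposition}[Regret minimization attains the value of privacy]
\label{prop:learning}
For every $\delta>0$, the broker has a rule under which no buyer ever evades
and the average revenue of every no-regret seller converges almost surely to
a limit of at least $\priv(F,C)-\delta$.
\end{proposition}

\begin{proof}[Proof sketch]
The broker perturbs an optimal channel to make all incentives strict.
Whenever the seller's record would tempt a buyer to evade, the broker also
erases most outputs. This keeps buyers truthful and does not change the
meaning of the outputs that remain. The seller therefore learns the right
prices, and the erasures eventually stop. See Appendix~\ref{app:learning}.
\end{proof}

\section{Conclusion}
A seller who can promise nothing about her prices can still secure at least
half of the commitment value of manipulable data by limiting what she sees.
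In smooth markets with cheap evasion she secures almost all of it, and
$\eps$-differential privacy leaves her the share $(1-e^{-\eps})^{2/3}$.

The multiplier $\kappa$ is sharp for reproducing outcomes, but we do not know
whether $1/\kappa$ is the best revenue guarantee at unchanged costs. Our
proofs use concavity of the evasion cost and the assumption that an unaltered
signal equals the valuation. Convex costs and imperfectly informative data
remain open.

\appendix

\section{Proofs from Section~\ref{sec:game}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{maximize}\quad&\int\big(v\,x(v)-u(v)\big)\,dF(v)\\
\text{subject to}\quad&u(v)\ge u(w)+x(w)(v-w)-C(v-w)
\quad\text{for all } w<v \text{ in }\Theta,\\
&u\ge0,\qquad x\le1.
\end{aligned}
\end{equation}
We do not impose $x\ge0$. In a finite market the program is feasible and
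bounded above, so it has an optimal solution.

\begin{lemma}\label{lem:LP}
Every commitment outcome is feasible for \eqref{eq:LP}, and the seller's
utility is at most its objective value.
\end{lemma}

\begin{proof}
Truthful signaling guarantees $u\ge0$. For $v>w$ and any signal $s$,
\[
W(v,G_s)\ge W(w,G_s)+(v-w)G_s(w),\qquad C(|v-s|)\le C(|w-s|)+C(v-w).
\]
Since type $v$ can copy the strategy of type $w$, the constraint follows. The
expected payment of type $v$ is $vx(v)-u(v)$ minus his expected evasion cost.
\end{proof}

Until the proof of part (b), the market is finite, with masses $f(v)>0$. A
\emph{chain} is a nonempty set $S=\{s_0<\dots<s_m\}\subseteq\Theta$. Its
\emph{extremal market} is the measure
\[
e_S(s_j)=\frac1{s_j}-\frac1{s_{j+1}}\quad(j<m),\qquad e_S(s_m)=\frac1{s_m}.
\]
Thus $s_l\sum_{j\ge l}e_S(s_j)=1$ for every $l$. Given a feasible $(x,u)$,
write $x_j=x(s_j)$ and $u_j=u(s_j)$. Call $S$ \emph{tight} if $u_0=0$,
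$x_m=1$, and
\begin{equation}\label{eq:tight}
u_{j+1}=u_j+x_j(s_{j+1}-s_j)-C(s_{j+1}-s_j)\qquad(0\le j<m).
\end{equation}

\begin{lemma}\label{lem:chains}
If $(x,u)$ is optimal for \eqref{eq:LP}, then $f=\sum_S\rho_Se_S$ for some
tight chains $S$ and weights $\rho_S>0$. On every tight chain,
$0<x_0\le\dots\le x_m=1$.
\end{lemma}

\begin{proof}
Let $\omega(v,w),\sigma(v),\beta(v)\ge0$ be optimal multipliers for the
incentive constraints, for $u\ge0$, and for $x\le1$. Stationarity in $u(v)$
and $x(v)$ gives
\[
f(v)+\sum_{y>v}\omega(y,v)=\sigma(v)+\sum_{w<v}\omega(v,w),\qquad
vf(v)=\beta(v)+\sum_{y>v}\omega(y,v)(y-v).
\]
Put $\phi(v,w)=v\,\omega(v,w)$. Multiplying the first equation by $v$ and
substituting the second yields
\[
\beta(v)+\sum_{y>v}\phi(y,v)=v\sigma(v)+\sum_{w<v}\phi(v,w).
\]
So $\phi$ is a flow on an acyclic graph, with supply $\beta(v)$ and demand
$v\sigma(v)$ at $v$. Decompose it into paths $S$ with weights $\rho_S>0$,
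allowing paths with one vertex. Each path starts where $\beta>0$, uses edges
with $\omega>0$, and ends where $\sigma>0$. By complementary slackness it is
tight. The second stationarity equation now reads
\[
f(v)=\frac{\beta(v)}{v}+\sum_{y>v}\phi(y,v)\Big(\frac1v-\frac1y\Big)
=\sum_S\rho_Se_S(v).
\]

Now take a tight chain. If $m=0$ then $x_0=1$. Otherwise \eqref{eq:tight}
with $u_0=0\le u_1$ gives $x_0>0$. For $0<j<m$, substitute \eqref{eq:tight}
twice into the constraint for the pair $s_{j-1}<s_{j+1}$. This gives
\[
(x_j-x_{j-1})(s_{j+1}-s_j)\ge
C(s_j-s_{j-1})+C(s_{j+1}-s_j)-C(s_{j+1}-s_{j-1})\ge0 .
\]
Finally, $x_{m-1}\le1=x_m$.
\end{proof}

The next lemma is the main step. Its incentive bound applies to all types in
the market, including those outside the chain.

\begin{lemma}\label{lem:channel}
Let $(x,u)$ be feasible and let $S$ be tight. There are distributions
$G_0,\dots,G_m$ on $S$ such that:
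\begin{enumerate}[(i)]
\item $G_j(s_j)=x_j$ and $W(s_j,G_j)=u_j$;
\item the channel $s_j\mapsto G_j$ is obedient in the market $e_S$;
\item $W(v,G_j)\le u(v)+\kappa\,C(|v-s_j|)$ for all $v\in\Theta$.
\end{enumerate}
If the mass of $G_j$ above $s_j$ is moved to a price above $\vbar$, then (i)
still holds and (iii) holds with $1$ in place of $\kappa$.
\end{lemma}

\begin{proof}
\emph{Construction.} We define nondecreasing, right-continuous step functions
$N_j$ that vanish below $s_0$, jump only in $\{s_0,\dots,s_j\}$, and satisfy
\[
N_j=x_j\ \text{ on }[s_j,\infty),\qquad\int_0^{s_j}N_j=u_j .
\]
Let $N_0(t)=x_0\ind{t\ge s_0}$. Given $N_j$, consider
$\int_0^{s_{j+1}}\min\{N_j,y\}$ as a function of $y$. It is continuous,
equals $0$ at $y=0$, and by \eqref{eq:tight} exceeds $u_{j+1}$ at $y=x_j$.
Choose $y_j\in[0,x_j]$ at which it equals $u_{j+1}$, and set
\[
N_{j+1}(t)=\begin{cases}\min\{N_j(t),y_j\}&t<s_{j+1},\\
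x_{j+1}&t\ge s_{j+1}.\end{cases}
\]
This is nondecreasing because $x_j\le x_{j+1}$. Since $x_m=1$, the function
$N=N_m$ is a distribution function on $S$. Define
\[
G_j(t)=\max\{N_j(t),N(t)\}.
\]
For $l>j$, the recursion gives
\begin{equation}\label{eq:trunc}
N_l=\min\{N_j,y_j,\dots,y_{l-1}\}\quad\text{on }[0,s_{j+1}).
\end{equation}
Hence $G_j=N_j$ on $[0,s_j]$ and $G_j=\max\{x_j,N\}$ on $[s_j,\infty)$. This
proves (i).

\emph{Obedience.} Fix an output $s_i$ and let $g_j=G_j(\{s_i\})$. Taking the
minimum or maximum with a constant cannot enlarge a jump. Therefore
\[
g_i\ge g_{i+1}\ge\dots\ge g_m\ge g_j\qquad\text{for all }j<i .
\]
Charging $s_l$ after this output earns $s_l\sum_{j\ge l}e_S(s_j)g_j$. This is
the $e_S$-weighted average of $g_j$ over $j\ge l$. Raising $l$ above $i$
drops the largest terms from the average. Lowering $l$ below $i$ adds terms
no larger than any already present. So $l=i$ is optimal. A price outside $S$
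either sells nothing or is dominated by the next point of $S$. This proves
(ii).

\emph{A chord bound.} Let $U_l(v)=\int_0^vN_l$ and $U=U_m$. By
\eqref{eq:trunc}, $U_l(s_i)\le u_i$ for $i\le l$. Take $i<l$, put
$D=s_{i+1}-s_i$, and let $v=s_i+\theta D\in\Theta$ with $\theta\in[0,1]$.
Using convexity of $U_l$, then \eqref{eq:tight}, then feasibility,
\begin{equation}\label{eq:chord}
\begin{aligned}
U_l(v)\le(1-\theta)u_i+\theta u_{i+1}
&=u_i+x_i(v-s_i)-\theta C(D)\\
&\le u(v)+C(\theta D)-\theta C(D).
\end{aligned}
\end{equation}

\emph{Overstating.} Let $v<s_j$. If $v\le s_0$, then $W(v,G_j)=0$. Otherwise
apply \eqref{eq:chord} with $l=j$:
\[
W(v,G_j)-u(v)\le(1-\theta)C(D)\le C((1-\theta)D)\le C(s_j-v).
\]

\emph{Understating.} Let $v>s_j$. Let $t$ be the first point at which
$N(t)>x_j$, with $t=\infty$ if there is none. Then $t>s_j$. If $v\le t$,
feasibility gives
\begin{equation}\label{eq:line}
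W(v,G_j)=u_j+x_j(v-s_j)\le u(v)+C(v-s_j).
\end{equation}
Suppose that $v>t$. The function $N$ jumps at $t$, so $t=s_n$ for some $n$.
We claim that $U(t)=u(t)$. This is clear if $n=m$. If $n<m$, then by
\eqref{eq:trunc} $N$ is a truncation of $N_n$ on $[0,s_{n+1})$. Since it
jumps at $s_n$, the truncation level exceeds $N_n(s_n-)$. Thus $N=N_n$ on
$[0,s_n)$, which proves the claim.

Since $G_j=N$ on $[t,\infty)$, applying \eqref{eq:line} at $t$ gives
\[
W(v,G_j)=W(t,G_j)+U(v)-U(t)\le C(t-s_j)+U(v).
\]
Let $s_i\ge t$ be the largest point of $S$ that is at most $v$. Then
$U(v)\le u(v)+C(v-s_i)$. This follows from \eqref{eq:chord} if $i<m$, and
from $U(v)=u_m+x_m(v-s_m)$ and feasibility if $i=m$. By \eqref{eq:kappa},
\[
W(v,G_j)-u(v)\le C(t-s_j)+C(v-t)\le\kappa\,C(v-s_j).
\]
This proves (iii). If the mass above $s_j$ is moved above $\vbar$, the bound
for overstating is unchanged and \eqref{eq:line} holds for all $v>s_j$.
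\end{proof}

\begin{proof}[Proof of part (a)]
Take an optimal solution $(x,u)$ of \eqref{eq:LP} and its decomposition from
Lemma~\ref{lem:chains}. On signal $w$, draw a chain $S$ with probability
$\rho_Se_S(w)/f(w)$. Then draw the output from the distribution that
Lemma~\ref{lem:channel} assigns to $w$ in $S$. By (i) the outcome is $(x,u)$,
and by (iii) the channel is $\kappa C$-truthful. By (ii) the output would be
an optimal price even if the seller also saw $S$. So the channel is obedient.

The last sentence of Lemma~\ref{lem:channel} gives, in the same way, a
$C$-truthful pricing rule with outcome $(x,u)$. Together with
Lemma~\ref{lem:LP}, this shows that $\com$ is the value of \eqref{eq:LP} and
that the optimal commitment outcomes are exactly its optimal solutions.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $F$ be any market. Take a commitment outcome $(x,u)$, and let $\Pi$ be
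its objective value in \eqref{eq:LP}. By the strong law of large numbers,
there are empirical distributions $F_n$ on $\Theta\setminus\{0\}$ with
$F_n\to F$ weakly and $\int(vx-u)\,dF_n\to\Pi$. The restriction of $(x,u)$ is
feasible for $F_n$. So part (a) gives obedient, $\kappa C$-truthful channels
for $F_n$ with revenue at least $\Pi-o(1)$. Let $J_n$ be their joint laws of
$(v,P)$ on $\Theta^2$. Pass to a subsequence with weak limit $J$. Its first
marginal is $F$, and we let $G_v$ be the conditional law of $P$ given $v$.

The function $r$ is upper semicontinuous and $\ind{v>q}$ is lower
semicontinuous. For continuous $\varphi\ge0$ and $q\ge0$, obedience of $J_n$
therefore gives
\[
\int\varphi(p)\,r(v,p)\,dJ\ge\limsup_n\int\varphi(p)\,r(v,p)\,dJ_n
\ge\int\varphi(p)\,q\,\ind{v>q}\,dJ .
\]
So almost surely $P\,\PP(v\ge P\mid P)\ge q\,\PP(v>q\mid P)$ for all rational
$q\ge0$. Approximating any price from below shows that $J$ is obedient.
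Taking $\varphi=1$ in the first inequality shows that its revenue is at least
$\Pi$.

For truthfulness, let $\bar C$ be the continuous function that agrees with
$C$ on $(0,\infty)$. Let $\Delta(\Theta)$ be the distributions on $\Theta$
with the weak topology. On pairs of points of $\Theta\times\Delta(\Theta)$,
define the continuous function
\[
\Psi\big((v,G),(w,G')\big)=W(v,G')-W(v,G)-\kappa\,\bar C(|v-w|).
\]
For continuous $\varphi\ge0$, the inequality
\[
\iint\varphi(v,w)\big[(v-p')^+-(v-p)^+-\kappa\bar C(|v-w|)\big]
\,dJ_n(v,p)\,dJ_n(w,p')\le0
\]
passes to the limit. So $\Psi((v,G_v),(w,G_w))\le0$ for almost all $(v,w)$.
By continuity, $\Psi\le0$ on $\Gamma\times\Gamma$, where $\Gamma$ is the
support of the law of $(v,G_v)$. The set $\Gamma$ is compact and projects
onto $\Theta$. By measurable selection we can change $G_v$ on a null set so
that $(v,G_v)\in\Gamma$ for every $v$. The channel is then
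$\kappa C$-truthful. By Lemma~\ref{lem:LP},
$\priv(F,\kappa C)\ge\com(F,C)$.

Finally, the constant channel $\delta_{p^*}$ is obedient and offers no gain
from evasion. So $\kappa^{-1}G_s+(1-\kappa^{-1})\delta_{p^*}$ is obedient and
$C$-truthful. Its revenue is at least $\Pi_0+(\Pi-\Pi_0)/\kappa$.
\end{proof}

\begin{proof}[Proof of part (c)]
Choose $s$ with $2C(s)>\kappa'C(2s)$. Replace $C$ by a multiple $\tau C$
small enough that $3C(s)\le s$. Then $D=2C(s)-C(2s)$ lies in $(0,C(s)]$. Take
types $w=1$, $a=1+s$, $b=1+2s$ and the outcome
\[
x(w)=1-\frac Ds,\quad x(a)=x(b)=1,\quad u(w)=0,\quad
u(a)=s\,x(w)-C(s),\quad u(b)=2s\,x(w)-C(2s).
\]
It is feasible, and all three incentive constraints hold with equality. For
small $\eta>0$, let
\[
f\ \propto\ e_{\{w,a\}}+\eta\,e_{\{w,b\}}+\eta\,e_{\{w,a,b\}} .
\]
For any chain and any feasible solution, summation by parts gives
\[
\sum_je_S(s_j)(s_jx_j-u_j)
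=x_m-\frac{u_0}{s_0}
+\sum_{j=1}^m\frac{u_{j-1}+x_{j-1}(s_j-s_{j-1})-u_j}{s_j}
\le1+\sum_{j=1}^m\frac{C(s_j-s_{j-1})}{s_j},
\]
with equality exactly when the chain is tight. So our outcome is optimal, and
every optimal solution makes all three chains tight. These equalities
determine $(x,u)$, so the optimum is unique.

Suppose that an obedient channel has this outcome, and let $y=G_w(\{b\})$.
After output $b$ the seller does not prefer the price $w$. Hence
$wf(w)y\le bf(b)$, so $y=O(\eta)$. Signal $w$ leads to the price $w$ with
probability $x(w)$ and to the price $a$ with probability $1-x(w)-y$.
Therefore
\[
W(b,G_w)-u(b)=C(2s)+(1-x(w)-y)s=2C(s)-ys .
\]
For small $\eta$ this exceeds $\kappa'C(2s)$, so the channel is not
$\kappa'C$-truthful.

If $C$ is linear, then $\kappa=1$ and part (b) gives $\priv=\com$. If $C$ is
not linear, then the nonincreasing function $C(s)/s$ is not invariant under
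doubling, so $\kappa>1$. Take $\kappa'=1$ above. In a finite market $\priv$
is attained, and a channel earning $\com$ would have the optimal commitment
outcome. So $\priv<\com$ in that market.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

Set
\[
\alpha=1-e^{-\eps},\quad h=c^{1/3},\quad
\lambda=\Big(\frac{\pi\alpha A^2}{4\sqrt B}\Big)^{2/3},\quad
\ell(z)=\lambda+Bz^2,\quad \gamma_0(z)=\frac{\alpha A^2}{2\,\ell(z)^2}.
\]
Since $\int\ell^{-1}=\pi/\sqrt{\lambda B}$ and
$\int\ell^{-2}=\pi/(2\lambda^{3/2}\sqrt B)$, we have
\begin{equation}\label{eq:moments}
\int\gamma_0=1,\qquad\int\ell\,\gamma_0=2\lambda,\qquad
\int Bz^2\gamma_0=\lambda .
\end{equation}
The loss $L=\Pi_0-R$ satisfies $L(p)=(B+o(1))(p-p^*)^2$ as $p\to p^*$. Also
$L(p)\ge b\,(p-p^*)^2$ on $[0,\vbar]$ for some $b>0$. Since
$\priv^\eps\le\com^\eps$, the theorem follows from the next two lemmas.

\begin{lemma}
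$\com^\eps\le\Pi_0+(3\lambda+o(1))h^2$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$ and let $B'=(1-\eta)B$. For $\varrho>0$ define
\[
\psi(p)=2B'\int_{p^*-\varrho}^{p^*}(t-p)^+\,dt
+2B'\int_{p^*}^{p^*+\varrho}(p-t)^+\,dt .
\]
This equals $B'(p-p^*)^2$ for $|p-p^*|\le\varrho$ and continues linearly on
each side. Choose $\varrho$ so small that $\psi\le L$ on $[0,\vbar]$ and
$vf(v)\le(1+\eta)A$ for $|v-p^*|\le2\varrho$.

Let $(G_s)$ be any $\eps$-private pricing rule. Replacing prices above
$\vbar$ by $\vbar$ changes no expected payoff and preserves privacy, so
assume that prices lie in $[0,\vbar]$.

\emph{Step 1: the effect of privacy.} Suppose that $\eps<\infty$. Let $\nu$
be the largest measure dominated by every $G_s$, that is, their infimum in
the lattice of measures. Each $e^{-\eps}G_s$ is dominated by every $G_{s'}$,
so $G_s\le e^\eps\nu$. The measures $H_s=G_s-\nu$ therefore have a common
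mass $m\le\alpha$ and satisfy $H_s\le(e^\eps-1)\nu$. If $\eps=\infty$, take
$\nu=0$, $H_s=G_s$ and $m=1$.

The function $V(t)=\sup_s\int(t-p)^+dH_s(p)$ is convex on $\mathbb R$. It
vanishes for $t\le0$ and equals $mt-\inf_s\int p\,dH_s$ for $t\ge\vbar$.
Hence $V(t)=\int(t-p)^+d\mu(p)$ for a measure $\mu$ of mass $m$ on
$[0,\vbar]$, with $\int p\,d\mu=\inf_s\int p\,dH_s$. It follows that
\[
\int(p-t)^+d\mu
=\sup_s\Big[\int(p-t)^+dH_s-\int p\,dH_s\Big]+\inf_s\int p\,dH_s
\le\sup_s\int(p-t)^+dH_s .
\]
So for finite $\eps$, the integrals of both $(t-p)^+$ and $(p-t)^+$ under
$\mu$ are at most $e^\eps-1$ times those under $\nu$. The same then holds for
$\psi$. Since $1+1/(e^\eps-1)=1/\alpha$,
\begin{equation}\label{eq:spread}
\int L\,d(\nu+\mu)\ge\frac1\alpha\int\psi\,d\mu .
\end{equation}
For $\eps=\infty$ this is immediate from $\psi\le L$.

\emph{Step 2: the effect of incentives.} Let $s$ be any optimal signal for
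type $v$, truthful or not. Every signal costs at most $c$, so
$W(v,H_s)\ge V(v)-c$. For any $d>0$, convexity gives
\[
H_s(v)\le\frac{V(v+d)-V(v)+c}{d}
=\mu([0,v])+\frac cd+\int_{p>v}\Big(1-\frac{p-v}{d}\Big)^+d\mu(p).
\]
The buyer pays $vG_s(v)-W(v,G_s)$, and $W(v,G_s)\ge W(v,\nu+\mu)-c$. Let $d$
depend on $v$ and integrate. Since $\nu+\mu$ has mass one, revenue is at most
\begin{equation}\label{eq:upper}
\Pi_0-\int L\,d(\nu+\mu)+c+c\int\frac{vf(v)}{d(v)}\,dv+\int K\,d\mu,
\end{equation}
where
\[
K(p)=\int_0^pvf(v)\Big(1-\frac{p-v}{d(v)}\Big)^+dv .
\]

\emph{Step 3: the choice of $d$.} Let
\[
d(v)=\frac{2(1-\eta)}{(1+\eta)\alpha A}
\Big(\lambda h^2+\min\{\psi(v),\tau\}\Big).
\]
Fix $\tau\in(0,B'\varrho^2)$ small enough that, for all small $h$, the
function $d$ is $\eta$-Lipschitz, $\max d\le\varrho$, and
$\max d\cdot\sup_v vf(v)\le B'\varrho^2$.

If the integrand of $K(p)$ is positive, then $p-v<d(v)$, and so
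$d(v)\le d(p)/(1-\eta)$. For $|p-p^*|\le\varrho$ this gives
\[
K(p)\le(1+\eta)A\,\frac{d(p)}{2(1-\eta)}\le\frac{\lambda h^2+\psi(p)}{\alpha}.
\]
For other $p$ we have $K(p)\le B'\varrho^2\le\psi(p)$, so the same final
bound holds. By $m\le\alpha$ and \eqref{eq:spread},
\[
\int K\,d\mu\le\lambda h^2+\int L\,d(\nu+\mu).
\]
For the remaining integral, the region $\psi>\tau$ contributes $O(c)$. Thus
\[
c\int\frac{vf(v)}{d(v)}\,dv
\le O(c)+\frac{(1+\eta)^2\alpha A^2}{2(1-\eta)}
\int_{\mathbb R}\frac{c\,dt}{\lambda h^2+B't^2}
=O(c)+\frac{(1+\eta)^2}{(1-\eta)^{3/2}}\,2\lambda h^2 .
\]
None of the constants depends on the pricing rule. Substitute into
\eqref{eq:upper}, let $c\to0$, and then let $\eta\to0$.
\end{proof}

\begin{lemma}
$\priv^\eps\ge\Pi_0+(3\lambda-o(1))h^2$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix $a\in(\alpha/2,\alpha)$, and choose $T\ge2$ with
$(1+4/T)/(1-a)<e^\eps$. Let
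\[
\zeta(z)=\big((1-z^2/M^2)^+\big)^6,\qquad Z=\int\zeta\gamma_0,\qquad
\gamma=\zeta\gamma_0/Z,
\]
where $M$ is large enough that $Z>a/\alpha$. The constants $a,T,M$ stay fixed
as $h\to0$, and all estimates below are uniform in signals and outputs. Put
\[
z(p)=\frac{p-p^*}{h},\qquad g(p)=\frac{\gamma(z(p))}{h},\qquad
d(p)=\frac{2h^2\ell(z(p))}{\alpha A}.
\]
On $|z|\le M$ we have $d=O(h^2)$, $1/d=O(h^{-2})$ and $d'=O(h)$. Define the
continuously differentiable function
\[
\Phi(t)=\begin{cases}
0&t\le-T,\\ t(1+t/T)^2&-T\le t\le0,\\ t-t^2/2&0\le t\le1,\\ 1/2&t\ge1.
\end{cases}
\]
It satisfies $\Phi\le1/2$, $\Phi(0)=0$, $\Phi'(0)=1$ and $\int\Phi''=0$. We
have $\Phi''=-1$ on $(0,1)$ and $|\Phi''|\le4/T$ on $(-T,0)$. Also
\begin{equation}\label{eq:bump}
\int_0^t\Phi''(-\sigma)\,d\sigma=\frac{4t}{T}-\frac{3t^2}{T^2}\ge\frac tT
\qquad(0\le t\le T).
\end{equation}

Call a signal $w$ \emph{active} if $|z(w)|\le M-\sqrt h$. The channel's
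output has density
\[
g_w(p)=g(p)+\ind{w\text{ is active}}\;a\,g(w)\,
\Phi''\Big(\frac{p-w}{d(w)}\Big).
\]
Call an output $p$ \emph{good} if $|z(p)|\le M-2\sqrt h$. The seller charges
$p$ after a good output. After any other output she charges the lowest
optimal price for her posterior.

\emph{Privacy.} The logarithmic derivative of $\gamma$ is $O(1/(M-|z|))$. So
$g(w)/g(p)=1+O(\sqrt h)$ whenever $w$ is active and $|p-w|=O(h^2)$. It
follows that
\[
(1-a-o(1))\,g\le g_w\le(1+4/T+o(1))\,g .
\]
For small $h$, each $g_w$ is therefore a probability density and the channel
is $\eps$-private.

Since $\gamma(z)=O((M-|z|)^6)$, the output fails to be good with probability
$O(h^{7/2})=o(c)$ under every signal. We may therefore compute all payoffs as
if the price always equaled the output, with error $o(c)$.

\emph{Truthfulness.} For an active $w$, integrating twice gives
\[
W(v,g_w)-W(v,g)=a\,g(w)\,d(w)^2\,\Phi\Big(\frac{v-w}{d(w)}\Big)
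\le\frac{a\,\zeta(z(w))}{\alpha Z}\,c\le\frac{a}{\alpha Z}\,c .
\]
The left side is zero if $w=v$ or if $w$ is inactive. Any misreport therefore
gains at most $ac/(\alpha Z)+o(c)$, which is less than $c$ for small $h$.

\emph{Obedience.} After a good output $p$, the posterior density is
proportional to $f(1+\xi)$, where $\xi(w)=g_w(p)/g(p)-1$. The function $\xi$
is bounded and is supported within $O(h^2)$ of $p$. All signals in that range
are active. Up to normalization, the price $q$ earns
$Q(q)=R(q)+q\int_q^\infty f\xi$. Hence
\begin{equation}\label{eq:Q}
Q(q)-Q(p)=R(q)-R(p)+O(h^2)\,|q-p|-I(q),\qquad I(q)=p\int_p^qf\xi .
\end{equation}
We claim that
\begin{equation}\label{eq:I}
I(q)\ge(1-o(1))\,aA\,\min\Big\{\frac{|q-p|}{T},\,d(p)\Big\}.
\end{equation}
Substitute $\sigma=(w-p)/d(w)$. On the support of $\xi$ we have
$dw=(1+o(1))\,d(p)\,d\sigma$ and $pf(w)g(w)/g(p)=A+o(1)$. The integrand
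therefore becomes $(1+o(1))\,aA\,d(p)\,\Phi''(-\sigma)$. For $q<p$, the claim
follows because $\Phi''(-\sigma)=-1$ on $(-1,0)$ and the integral is
oriented. For $q>p$ it follows from \eqref{eq:bump}. There, the bound
$|\Phi''|\le4/T$ makes the error on $[0,t]$ at most $o(1)\,t/T$.

Suppose that $|q-p|\le Td(p)$. Then $R'=O(h)$ between $p$ and $q$. So
\eqref{eq:Q} and \eqref{eq:I} give
\[
Q(q)-Q(p)\le\big(O(h)-(1-o(1))\,aA/T\big)\,|q-p|\le0 .
\]
For any other $q\in[0,\vbar]$, write $z=z(p)$. Then
\[
\begin{aligned}
R(q)-R(p)+O(h^2)|q-p|
&\le L(p)-b(q-p^*)^2+O(h^2)|q-p^*|+O(h^3)\\
&\le Bz^2h^2+o(h^2).
\end{aligned}
\]
On the other hand, \eqref{eq:I} and $a>\alpha/2$ give
$I(q)\ge(\lambda+Bz^2)h^2-o(h^2)$. Again $Q(q)\le Q(p)$. Prices above $\vbar$
earn nothing. The seller thus best responds after every output. Replacing
outputs by the prices charged gives an obedient, truthful, $\eps$-private
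channel.

\emph{Revenue.} Compared with the signal-independent density $g$, an active
type $w$ has the same surplus, and his purchase probability is higher by
$a\,g(w)d(w)$. Revenue is therefore
\[
\int Rg+\int_{\text{active}}wf(w)\,a\,g(w)\,d(w)\,dw+o(c)
=\Pi_0+h^2\Big(\frac{2a}{\alpha}\int\ell\gamma-\int Bz^2\gamma+o(1)\Big).
\]
Let $c\to0$, then $M\to\infty$, and then $a\uparrow\alpha$. By
\eqref{eq:moments}, the coefficient of $h^2$ tends to
$4\lambda-\lambda=3\lambda$.
\end{proof}

\section{Proofs from Section~\ref{sec:repeated}}\label{app:learning}

\begin{proof}[Proof of Proposition~\ref{prop:learning}]
Assume $|\Theta|\ge2$, since otherwise there is nothing to prove. Let
$c_0=\min_{v\ne w}C(|v-w|)>0$, and let $(G_s)$ attain $\priv$. Choose small
$\eta,\eta'>0$ with $\eta'\vbar<\eta c_0$, and define
\[
\widetilde G_s=(1-\eta-\eta')\,G_s+\eta\,\delta_{p^*}+\eta'\,\delta_s .
\]
All three components are obedient. The last one gives every output
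$y\in\Theta$ positive probability and makes $y$ the unique optimal price
after it. If the seller charges the output, type $v$ gains at most
$(1-\eta)C(|v-w|)+\eta'\vbar<C(|v-w|)$ from a signal $w\ne v$. So
truthfulness is strict. For small $\eta,\eta'$, the revenue $\widetilde\Pi$
of this channel is at least $\priv-\delta$.

The broker uses $\widetilde G$ whenever it makes truthfulness strictly
optimal for all types under the current beliefs. Otherwise the broker draws
the output from $\widetilde G$ with probability $\eta_0$ and outputs $\bot$
with the remaining probability, where $0<\eta_0<\min\{1,c_0/\vbar\}$. In the
second case evasion gains less than $c_0$ under any belief. So no buyer ever
evades.

Consequently, the law of $v_t$ given the past and $y_t=y$ depends only on
$y$. It is the posterior under $\widetilde G$ if $y\in\Theta$, and it is $F$
if $y=\bot$. Let $\chi(y)=y$ on $\Theta$ and $\chi(\bot)=p^*$, and put
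\[
D(y,p)=\E\big[r(v,\chi(y))-r(v,p)\mid y\big]\ge0 .
\]
Given the past and $y_t$, the price $p_t$ is independent of $v_t$. Hence the
terms
\[
r(v_t,\chi(y_t))-r(v_t,p_t)-D(y_t,p_t)
\]
are bounded martingale differences, and their average tends to zero almost
surely. The no-regret property and $D\ge0$ then imply that, almost surely,
\begin{equation}\label{eq:learn}
\frac1T\sum_{t\le T}D(y_t,p_t)\to0\qquad\text{and}\qquad
\frac1T\sum_{t\le T}\big[r(v_t,\chi(y_t))-r(v_t,p_t)\big]\to0 .
\end{equation}

In every round, each output $y\in\Theta$ has conditional probability bounded
away from zero. So it has positive lower frequency almost surely. Since
$D(y,p)>0$ for $p\ne y$, the first limit in \eqref{eq:learn} shows that the
empirical distribution of prices after $y$ converges to $\delta_y$. By
strictness, the broker uses $\widetilde G$ in all sufficiently late rounds.
In those rounds $r(v_t,\chi(y_t))$ has conditional mean $\widetilde\Pi$. The
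martingale strong law and the second limit in \eqref{eq:learn} show that
average revenue converges to $\widetilde\Pi$ almost surely.
\end{proof}

\end{document}
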